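\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Exact Goodput and Optimality of Packet Skipping with General Service Times and Buffer Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a network node with Poisson arrivals, non-preemptive service and a fixed deadline. Aoun et al.\ computed its goodput under a skipping threshold, for exponential service times and one buffer position. We obtain the exact goodput and the best threshold for general service times with finite mean and any number $K$ of positions, when the newest packet is served first and the oldest is overwritten. We then compare this policy with all non-anticipating policies. For $K=1$ it is always optimal. For $K\geq2$ we give a condition that is sufficient for optimality, and also necessary if a service can outlast the deadline. With exponential service and $K\geq 2$, the policy is optimal for every deadline if and only if the load is at least $4\cos^2(\pi/(K+2))$. It is optimal for every load if and only if the deadline is at most the mean service time. We also prove two sharp bounds for exponential service. Optimal use of $K$ positions retains at least a fraction $(K+1)/(K+2)$ of the best goodput with unlimited storage, and with one position the supremum of the gain from skipping is about $42.5\%$.
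\end{abstract}

\end{frontmatter}

\section{Introduction}
A transmission that ends after its deadline occupies the channel and delivers nothing of value. A node carrying real-time traffic must therefore decide which packets to keep, which one to send next, and whether to wait for a fresher one.

Aoun, Beekhuizen, Argyriou, Denteneer and van der Stok~\cite{aoun} analyzed a simple rule for these decisions. The node has one buffer position, which each arrival overwrites, and a waiting packet is skipped once its lead-time falls below a threshold $\theta$. Their Theorem~1 gives the goodput for Poisson arrivals and exponential service times. They optimize $\theta$ numerically and observe gains of up to $30\%$. The theorem does not cover other service distributions or larger buffers, and it does not say whether another policy could do better.

In this paper we remove both restrictions and compare thresholding with all non-anticipating policies. With $K$ positions, our threshold policy serves the newest packet and overwrites the oldest. Theorem~\ref{thm:goodput} gives its goodput and its best threshold, and contains Theorem~1 of~\cite{aoun} as a special case. Theorem~\ref{thm:gain} shows that the supremum of the gain in the model of~\cite{aoun} is about $42.5\%$.

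Our main result is Theorem~\ref{thm:opt}. It shows that the best threshold policy is optimal for $K=1$. For $K\geq2$ it gives a sufficient condition for optimality, which is also necessary whenever a service can outlast the deadline. Earlier optimality results for last-in first-out (LIFO) service~\cite{kallmes,zhao} assume that the success probability is convex in the waiting time, which is never the case here under exponential service. Theorem~\ref{thm:exp} nevertheless determines the exact region of optimality for exponential service. For every buffer size, this region includes all loads of at least~4 and all deadlines up to one mean service time. Finally, Theorem~\ref{thm:buffer} gives a sharp comparison of the optimal goodputs of any two buffer sizes, valid whether or not the condition holds.

Section~\ref{sec:service} specifies the service model, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the system. We compute the goodput in Section~\ref{sec:goodput}, treat optimality in Section~\ref{sec:opt}, and compare buffer sizes in Section~\ref{sec:buffer}. Section~\ref{sec:concl} concludes.

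\section{Service Model and Deadlines}\label{sec:service}
As in~\cite{aoun}, a packet is successful if its service ends within $d$ time units of its arrival, and a service cannot be interrupted. Service times are independent copies of a random variable $B$ with distribution function $F$. Each is independent of the arrivals and of everything known when the service begins. Throughout, we assume that $0<d<\infty$, $F(0)=0$, $F(d)>0$ and $\E[B]=1/\mu<\infty$.

A packet of age $a$ has lead-time $d-a$. If its service starts at that age, it succeeds with probability
\[
r(a)=F(d-a).
\]
This function is nonincreasing and left-continuous, and it vanishes on $[d,\infty)$.

\section{Related Work}\label{sec:related}
The analysis of queues with deadlines goes back to Barrer~\cite{barrer}. Doshi and Heffes~\cite{doshi} compared the overload performance of several $M/M/1$ disciplines, including LIFO with push-out and with time-out. Kasahara et al.~\cite{kasahara} derived waiting-time transforms for finite $M/G/1$ queues with push-out and vacations. The tagged-packet argument in Theorem~\ref{thm:goodput} is of this classical kind. More recently, Kam et al.~\cite{kam} studied the age of information in an $M/M/1/2$ queue with deadlines. Zou et al.~\cite{zou} computed the probability of a late or lost update for one overwrite position and general service times, without skipping.

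The closest optimality results are those of Kallmes et al.~\cite{kallmes} and Zhao et al.~\cite{zhao}. They consider unobserved deadlines to the beginning of service with a concave distribution function, and show that LIFO is an optimal order. For the $M/G/1$ queue, Zhao et al.\ also show that a fixed time-out is optimal and that unforced idling is not needed. In our notation their hypothesis is that $r$ is convex. Under exponential service, however, $r$ is strictly concave on $[0,d]$. Our condition is weaker than convexity and also covers finite buffers. Raviv and Leshem~\cite{raviv} study a different problem, in which service times are known on arrival.

We use two standard tools: turning a ratio objective into a charge per unit time~\cite{dinkelbach}, and policy improvement~\cite{puterman}. The additivity of value functions under LIFO has been used for preemptive queues by Hyyti\"a et al.~\cite{hyytia}. Bergquist and Elmachtoub~\cite{bergquist} obtain guarantees of the same form as our $(K+1)/(K+2)$ for static pricing. Revenue in their model does not depend on waiting times, and their proof is different.

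\section{System Model}\label{sec:model}
Packets arrive in a Poisson process of rate $\lambda$, and $\rho=\lambda/\mu$ is the load. The node starts empty. It has one server and $K\in\{1,2,\dots,\infty\}$ buffer positions, not counting the packet in service. A \emph{policy} may discard any waiting packet, serve packets in any order, and leave the server idle. It may be randomized and may use the entire past, but not the future. Its \emph{goodput} is
\[
\limsup_{t\to\infty}\frac1t\,\E[\text{number of successful completions in }[0,t]].
\]
We write $\gamma_K^*$ for the supremum of the goodput over all policies.

The \emph{threshold policy} with parameter $\theta\in[0,d]$ overwrites the oldest waiting packet when the buffer overflows. It removes packets whose lead-time falls below $\theta$, and it starts the newest available packet whenever the server is free. We denote its goodput by $\gamma_K(\theta)$. For $K=1$ this is the policy of~\cite{aoun}.

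Our proofs use an auxiliary \emph{clocked system}, which also starts empty. Its \emph{slots} form a renewal process with interval distribution $F$, independent of the arrivals. Every arrival enters a buffer of size $K$, overwriting the oldest packet if necessary. At each slot one packet is removed, unless the buffer is empty. A \emph{rule} selects this packet on the basis of the past. Packets leave in no other way.

A buffer content is a finite list of ages $x=(x_1\leq\dots\leq x_{|x|})$ with $|x|\leq K$. We write $x-a$ for $x$ with a packet of age $a$ deleted. We write $x^+$ for the random content one service time later. To form it, add $B$ to all ages, include the arrivals during $B$, and retain the $K$ newest packets.

\section{Performance Analysis of Packet Skipping}\label{sec:goodput}

\subsection{Goodput Analysis}
Let $G_k$ be the distribution of an ordinary $M/G/1$ busy period, restricted to the event that it is finite and that at most $k$ packets are ever present simultaneously. These measures have mass at most one, and $G_k\leq G_{k'}$ for $k\leq k'\leq\infty$. For $0\leq j<K$, put
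\[
G_{K,j}=G_K*G_{K-1}*\dots*G_{K-j+1},\qquad
b_j(u)=\lambda(1-F(u))e^{-\lambda u}\frac{(\lambda u)^j}{j!}.
\]
Here $G_{K,0}$ is the unit mass at zero, and $\infty-j=\infty$. Define
\begin{equation}\label{eq:h}
h_K(a)=\sum_{0\leq j<K}\int_{[0,a]}b_j(a-u)\,G_{K,j}(du),\qquad
H_K(\tau)=\int_0^\tau h_K(a)\,da.
\end{equation}
In particular, $h_1(a)=\lambda e^{-\lambda a}(1-F(a))$.

\begin{thm}\label{thm:goodput}
For every $K$ and $\theta\in[0,d]$, with $\tau=d-\theta$,
\begin{equation}\label{eq:goodput}
\gamma_K(\theta)=\lambda\,\frac{F(d)(1-H_K(\tau))+\int_0^\tau F(d-a)h_K(a)\,da}{\rho+1-H_K(\tau)}.
\end{equation}
The equation
\begin{equation}\label{eq:root}
c+\int_0^d\big(F(d-a)-c\big)^+h_K(a)\,da=\rho\,(F(d)-c)
\end{equation}
has a unique root $c_K\in[0,F(d))$. The threshold $\theta_K=\min\{\theta\geq0:F(\theta)\geq c_K\}$ maximizes $\gamma_K(\theta)$, and
\begin{equation}\label{eq:best}
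\gamma_K(\theta_K)=\lambda\,(F(d)-c_K).
\end{equation}
\end{thm}

\begin{proof}
Run the clocked system with the newest-first rule. A tagged packet is overwritten exactly when $K$ newer packets are waiting, and older packets have no influence on it.

Suppose that $j$ newer packets are waiting just before a slot, where $1\leq j<K$. The time until the first slot that finds only $j-1$ newer packets is a busy period, initiated by the packet now removed. The tagged packet survives it if and only if at most $K-j$ packets of this busy period ever wait simultaneously. This passage therefore has distribution $G_{K-j+1}$. Successive passages are independent, so the time until the tagged packet is removed at a slot has the (possibly defective) distribution $G_{K,j}$.

Now consider the arrivals between two consecutive slots. Those that arrive $u$ time units before the second slot, and are followed by $j$ further arrivals before it, have intensity $b_j(u)\,du$. Hence $h_K$ is the intensity of the ages at which the arrivals of one interval are eventually removed at slots. For a bounded function $\psi$ vanishing beyond $d$, it follows that
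\begin{equation}\label{eq:count}
\E\sum_{k=1}^n\psi(\text{age removed at slot }k)=n\int_0^d\psi(a)h_K(a)\,da+O(1),
\end{equation}
where empty slots contribute zero. Indeed, the error involves only packets that arrived in the last $d$ time units before slot $n$, and their mean number is at most $\lambda d$. In particular $H_K(d)\leq1$. From~\eqref{eq:h} we also have $H_K(d)\leq\rho$.

The packets of age at most $\tau$ at successive slots form the same Markov chain as the buffer contents of the threshold policy at successive completions. If such packets are present, both systems remove the newest. If none is present, the real node waits for an arrival, and both systems begin their next interval with no such packet waiting.

By~\eqref{eq:count}, a long-run fraction $1-H_K(\tau)$ of the services thus follows an idle period and starts at age zero. The remaining services start at ages with density $h_K$ on $[0,\tau]$. The mean number of successes per service is the numerator in~\eqref{eq:goodput}, and the mean time per service is $1/\mu+(1-H_K(\tau))/\lambda$.

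The node regenerates whenever it empties. Its cycles have finite mean, because a suitable fixed number of consecutive intervals has a positive probability of lasting longer than $d$ and containing no arrival. The renewal-reward theorem gives~\eqref{eq:goodput}.

The left side of~\eqref{eq:root} is continuous in $c$, and nondecreasing because $H_K(d)\leq1$. The right side is strictly decreasing. At $c=0$ the left side is at most the right side, because $H_K(d)\leq\rho$. At $c=F(d)$ it is strictly larger. Thus $c_K$ exists and is unique. Combining~\eqref{eq:goodput} and~\eqref{eq:root}, we get
\[
\gamma_K(\theta)-\lambda(F(d)-c_K)
=\lambda\,\frac{\int_0^\tau(r-c_K)h_K\,da-\int_0^d(r-c_K)^+h_K\,da}{\rho+1-H_K(\tau)}.
\]
This is nonpositive, and it is zero for $\theta=\theta_K$.
\end{proof}

\begin{rem}\label{rem:exp}
Let service be exponential. Let $p_K(a)$ be the probability that a walk with upward rate $\lambda$ and downward rate $\mu$, started at~1, is at~1 at time $a$ without having left $\{1,\dots,K\}$. Then $G_K$ has density $\mu p_K$. Conditioning the busy period on its first service and comparing with~\eqref{eq:h} shows that $h_K=\lambda p_K$. Diagonalizing the tridiagonal generator gives, for finite $K$,
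\[
p_K(a)=\frac{2e^{-(\lambda+\mu)a}}{K+1}\sum_{j=1}^K\sin^2\!\Big(\frac{j\pi}{K+1}\Big)\exp\Big(2a\sqrt{\lambda\mu}\cos\frac{j\pi}{K+1}\Big).
\]
Counting paths by the Catalan numbers gives
\begin{equation}\label{eq:pinf}
p_K(a)\leq p_\infty(a)=e^{-(\lambda+\mu)a}\sum_{k\geq0}\frac{(\lambda\mu a^2)^k}{k!\,(k+1)!}.
\end{equation}
For finite $K$ all integrals in~\eqref{eq:goodput} are therefore elementary. For $K=1$ we have $h_1(a)=\lambda e^{-(\lambda+\mu)a}$, and~\eqref{eq:goodput} becomes Theorem~1 of~\cite{aoun}.
\end{rem}

\subsection{Maximal Goodput Gain}
The gain in~\cite{aoun} is measured against $\gamma_1(0)$, the goodput when only expired packets are skipped. Let
\[
\kappa=\max_{z>0}\frac{1-(1+z)e^{-z}}{z}\approx0.2984.
\]

\begin{thm}\label{thm:gain}
If $F$ is concave on $[0,d]$, then
\[
\frac{\gamma_1(\theta_1)}{\gamma_1(0)}\leq\frac1{1-\kappa}\approx1.425.
\]
The constant is best possible, even for exponential service times.
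\end{thm}

\begin{proof}
Put $A=\lambda F(d)/(\rho+1-H_1(d))$. By~\eqref{eq:goodput}, $\gamma_1(\theta)\leq A$ for every $\theta$. Concavity gives $r(a)\geq(1-a/d)F(d)$, so
\[
\frac{\gamma_1(0)}{A}=1-\int_0^d\Big(1-\frac{r(a)}{F(d)}\Big)h_1(a)\,da
\geq1-\int_0^d\frac ad\,\lambda e^{-\lambda a}\,da\geq1-\kappa.
\]
For sharpness, take exponential service, fix $\lambda$ and $d$ so that $z=\lambda d$ attains $\kappa$, and let $\mu\to0$. Then $r(a)/F(d)\to1-a/d$ and $h_1(a)\to\lambda e^{-\lambda a}$, so $\gamma_1(0)/A\to1-\kappa$. At the same time $\gamma_1(d)/A=(\rho+1-H_1(d))/(\rho+1)\to1$.
\end{proof}

\section{Optimality Analysis of Packet Skipping}\label{sec:opt}

\subsection{General Service Times}
Serving an older packet first might save both it and a newer one, so it is not evident that newest-first service is ever optimal for $K\geq2$. The next theorem reduces the question to the monotonicity of one function. This function measures the value a packet loses by yielding its turn to one newer packet.

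\begin{thm}\label{thm:opt}
Let $f(a)=(F(d-a)-c_K)^+$ and
\begin{equation}\label{eq:Delta}
\Delta(a)=f(a)-\int f(a+u)\,G_K(du).
\end{equation}
\begin{enumerate}
\item[(i)] If $K=1$, or if $\Delta$ is nonincreasing on $(0,\infty)$, then
\[
\gamma_K^*=\gamma_K(\theta_K)=\lambda(F(d)-c_K).
\]
\item[(ii)] If $K\geq2$, $F(d)<1$, and $\Delta$ fails to be nonincreasing on $(0,\infty)$, then $\gamma_K^*>\gamma_K(\theta_K)$.
\end{enumerate}
\end{thm}

We first reduce the control of the node to the control of the clocked system, and then analyze the order of service in that system.

\subsection*{Reduction to the Clocked System}
Fix any $c\in[0,r(0)]$, and put $f=(r-c)^+$ and $g=\lambda f(0)$. Let the removal of a packet of age $a$ at a slot pay $f(a)$. Define $V_0=0$ and
\begin{align*}
W_n(y)&=\max_{a\in y}\{f(a)+V_{n-1}(y-a)\}\quad(y\neq\emptyset),\\
W_n(\emptyset)&=V_{n-1}(\emptyset),\qquad V_n(x)=\E[W_n(x^+)].
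\end{align*}
By backward induction, $V_n(\emptyset)$ is the largest expected payoff of any rule over $n$ slots. Write $x\preceq y$ if $x$ can be obtained from $y$ by deleting packets and increasing ages. Equivalently, $|x|\leq|y|$ and $x_i\geq y_i$ for all $i\leq|x|$.

\begin{lem}\label{lem:value}
For $n\geq1$ we have $V_{n-1}\leq W_n$, and both $U=V_n$ and $U=W_n$ satisfy
\begin{equation}\label{eq:props}
U(x)\leq U(y)\ \text{ if }x\preceq y,\qquad U(y)\leq U(y-a)+f(a)\ \text{ if }a\in y.
\end{equation}
\end{lem}

\begin{proof}
Suppose that $V_{n-1}$ satisfies~\eqref{eq:props}, as $V_0$ does. The second property gives $V_{n-1}\leq W_n$.

Let $x\preceq y$. If $x$ is nonempty, removing from $y$ the counterpart of a maximizer for $x$ shows that $W_n(x)\leq W_n(y)$. If $x$ is empty, then $W_n(x)\leq V_{n-1}(y)\leq W_n(y)$.

Next let $b$ be a maximizer for $y$. If $b$ is the packet $a$, then $W_n(y)=f(a)+V_{n-1}(y-a)\leq f(a)+W_n(y-a)$. Otherwise,
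\[
W_n(y)\leq f(b)+V_{n-1}(y-a-b)+f(a)\leq W_n(y-a)+f(a).
\]

To pass to $V_n$, use the same service time and arrivals for both contents. Then $x\preceq y$ implies $x^+\preceq y^+$. Moreover, deleting the aged packet $a$ from $y^+$, if it is still there, leaves a sublist of $(y-a)^+$. Since $f(a+B)\leq f(a)$, taking expectations proves~\eqref{eq:props} for $V_n$.
\end{proof}

Since $V_j\geq V_j(\emptyset)$, induction on $n$ gives $V_{n+j}\geq V_n+V_j(\emptyset)$. Also $0\leq V_n\leq n$. By superadditivity, the limit
\[
\Phi_K(c)=\lim_{n\to\infty}V_n(\emptyset)/n
\]
exists. Put $D(c)=c+\Phi_K(c)-\rho(r(0)-c)$, and note that $\rho(r(0)-c)=g/\mu$.

\begin{lem}\label{lem:reduction}
If $D(c)=0$, then $\gamma_K^*=g$. If $D(c)>0$, then $\gamma_K^*>g$. Moreover, $c^*=r(0)-\gamma_K^*/\lambda$ lies in $[0,r(0)]$ and satisfies
\begin{equation}\label{eq:fixed}
c^*+\Phi_K(c^*)=\gamma_K^*/\mu.
\end{equation}
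\end{lem}

\begin{proof}
We charge $g$ per unit of time. The expected charge for an idle period is then $f(0)$ per arrival in it, and by Lemma~\ref{lem:value} no arrival is worth more than that. Write $\Phi=\Phi_K(c)$.

\emph{Upper bound.} Assume $D(c)=0$. Fix a policy and a horizon $t$. After time $t$, let the policy start a service as soon as it can. This does not affect the completions in $[0,t]$, and it makes the service starting times $t_0<t_1<\cdots$ integrable. Let $B_k$ be the duration of the service started at $t_k$, and let $R_k$ be $r$ evaluated at the age of the packet started. Let $X_k$ be the buffer content just after $t_k$, and let $\mathcal F_k$ be the history at that moment.

The content at the next completion is $\preceq X_k^+$, where $X_k^+$ is formed with $B_k$ and the actual arrivals. Let $I\geq0$ be the ensuing idle time. Let $N$ be the number of arrivals during it, including a possible arrival at its end. We claim that, for $j\geq1$,
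\begin{equation}\label{eq:path}
R_{k+1}-c+V_{j-1}(X_{k+1})\leq W_j(X_k^+)+Nf(0).
\end{equation}
If the packet started at $t_{k+1}$ has age $a$, then $R_{k+1}-c\leq f(a)$. There are two cases.
\begin{itemize}
\item That packet was present at the completion. Delete the at most $N$ new packets from $X_{k+1}$, at a cost of at most $f(0)$ each. The remaining packets, together with the one started, form a content $\preceq X_k^+$. The definition and monotonicity of $W_j$ give~\eqref{eq:path}.
\item That packet is new. Use $f(a)\leq f(0)$, delete the at most $N-1$ other new packets, and apply $V_{j-1}\leq W_j$ and monotonicity.
\end{itemize}

Optional stopping for the Poisson process gives $f(0)\E[N\mid\mathcal F_k]=g\E[I\mid\mathcal F_k]$. Since $t_{k+1}-t_k=B_k+I$ and $c-g/\mu=-\Phi$, we obtain
\[
\E\big[R_{k+1}-g(t_{k+1}-t_k)+V_{j-1}(X_{k+1})\mid\mathcal F_k\big]\leq V_j(X_k)-\Phi.
\]
Hence, for each $n$,
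\[
M_k=\sum_{i=0}^kR_i-gt_k+V_{n-k}(X_k)+k\Phi,\qquad 0\leq k\leq n,
\]
is a supermartingale. The argument for~\eqref{eq:path}, applied to the initial idle period, gives $\E[M_0]\leq c+V_n(\emptyset)$.

Take $n=\lceil2\mu t\rceil$, $\nu=\min\{k:t_k>t\}$ and $m=\min(\nu,n)$. Stopping at $m$ yields
\[
\E\sum_{i=0}^mR_i\leq g\E[t_m]+c+\max_{0\leq k\leq n}\{V_n(\emptyset)-V_{n-k}(\emptyset)-k\Phi\}.
\]
The maximum is $o(t)$, because $V_j(\emptyset)=j\Phi+o(j)$. Since $\E[B]<\infty$,
\[
\E[t_m]\leq t+\E\big[\max_{k<n}B_k\big]+1/\lambda=t+o(t).
\]
At most $(\nu-n)^+$ services started by time $t$ are missing from the sum. The variable $\nu-1$ is at most the number of renewals of the sequence $(B_k)$ in $[0,t]$. That number, divided by $t$, converges to $\mu$ in $L^1$, so $\E[(\nu-n)^+]=o(t)$. The expected number of successes by time $t$ is thus at most $gt+o(t)$, and $\gamma_K^*\leq g$.

\emph{Lower bound.} Fix $n$. We construct a policy that overwrites the oldest packet and works in cycles. A cycle begins at a service start with an empty buffer. For $j=n,\dots,1$, let $y$ be the content at the next completion, and act as follows.
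\begin{itemize}
\item If $f(b)>0$ for some $b\in y$, start a maximizer $a$ of $W_j(y)$ with $f(a)>0$. One exists, because $f(a)=0$ implies
\[
f(a)+V_{j-1}(y-a)\leq V_{j-1}(y)\leq f(b)+V_{j-1}(y-b).
\]
The success probability is $c+f(a)$.
\item Otherwise, discard $y$ and start the next arrival. The success probability minus the expected idle charge is $r(0)-g/\lambda=c$. Here $W_j(y)=V_{j-1}(\emptyset)$ by Lemma~\ref{lem:value}.
\end{itemize}
After the last of these $n$ starts, empty the buffer. By backward induction, the expected number of successes among the $n$ starts, minus $g$ times the mean cycle length, equals
\[
V_n(\emptyset)+n(c-g/\mu)=n\,(D(c)+o(1)).
\]
The mean cycle length lies between $n/\mu$ and $n(1/\mu+1/\lambda)$. Applying the renewal-reward theorem and letting $n\to\infty$, we get $\gamma_K^*\geq g$ if $D(c)=0$, and $\gamma_K^*>g$ if $D(c)>0$.

\emph{Existence of a root.} Changing $c$ by $\epsilon$ changes each slot payoff by at most $\epsilon$, so $D$ is continuous. On average $n\rho$ packets arrive before slot $n$, so $D(0)\leq0$. Also $D(r(0))=r(0)>0$. Hence $D$ has a root, and by the first assertion this root is $c^*$.
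\end{proof}

\subsection*{The Order of Service}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take $c=c_K$ and put $\eta=\int_0^d f(a)h_K(a)\,da$. By~\eqref{eq:root}, $D(c_K)=\Phi_K(c_K)-\eta$. By Lemma~\ref{lem:reduction} and~\eqref{eq:best}, it suffices to show that $\Phi_K(c_K)=\eta$ in case~(i) and $\Phi_K(c_K)>\eta$ in case~(ii).

For $0\leq j<K$, let $\varphi_j(a)=\int f(a+u)\,G_{K,j}(du)$. For $|y|\leq K$ and $|x|<K$, put
\[
w(y)=\sum_{i=1}^{|y|}\varphi_{i-1}(y_i),\qquad v(x)=\sum_{i=1}^{|x|}\varphi_i(x_i).
\]
By the proof of Theorem~\ref{thm:goodput}, $w(y)$ is the expected total payoff, under the newest-first rule, of the packets $y$ present just before a slot. Likewise, $v(x)$ is that of the packets $x$ present just after a slot. The arrivals of one interval contribute $\eta$. Therefore
\begin{equation}\label{eq:poisson}
\E[w(x^+)]=v(x)+\eta.
\end{equation}

Let $\Delta_j=\varphi_{j-1}-\varphi_j$ for $1\leq j<K$, so that $\Delta_1=\Delta$. Define the loss from removing the $i$th newest packet of $y$ as
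\begin{equation}\label{eq:loss}
w(y)-f(y_i)-v(y-y_i)=\sum_{j=1}^{i-1}\big[\Delta_j(y_j)-\Delta_j(y_i)\big].
\end{equation}
The equality holds because the terms of packets older than $y_i$ cancel, and $\varphi_0-\varphi_{i-1}=\sum_{j<i}\Delta_j$.

For an arbitrary rule, let $\varepsilon_k$ be its loss at slot $k$, taken to be zero at an empty slot. Let $Z_n$ be the content after slot $n$. Summing~\eqref{eq:poisson} over the slots gives
\begin{equation}\label{eq:identity}
\E[\text{payoff of the first $n$ slots}]=n\eta-\E[v(Z_n)]-\sum_{k=1}^n\E[\varepsilon_k].
\end{equation}
Only packets younger than $d$ contribute to $v$, so $0\leq\E[v(Z_n)]\leq\lambda d$. The newest-first rule has zero loss, and hence $\Phi_K(c_K)\geq\eta$.

(i) For $K=1$ all losses vanish. Let $K\geq2$ and let $\Delta$ be nonincreasing on $(0,\infty)$. Fix $0<a<b$ and put $\delta(s)=f(a+s)-f(b+s)\geq0$. For $s\geq0$ and $1\leq j<K$,
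\[
\int\delta(s+u)\,G_{K-j+1}(du)\leq\int\delta(s+u)\,G_K(du)\leq\delta(s).
\]
The first inequality uses $G_{K-j+1}\leq G_K$, and the second is $\Delta(a+s)\geq\Delta(b+s)$. Integrating against $G_{K,j-1}(ds)$ gives
\[
\varphi_j(a)-\varphi_j(b)\leq\varphi_{j-1}(a)-\varphi_{j-1}(b).
\]
Thus every $\Delta_j$ is nonincreasing on $(0,\infty)$. Ages at slots are almost surely positive, so all losses~\eqref{eq:loss} are nonnegative. By~\eqref{eq:identity}, $\Phi_K(c_K)\leq\eta$.

(ii) The function $\Delta$ is nonnegative, left-continuous, and zero on $[d,\infty)$. If $\Delta(a)<\Delta(b)$ for some $0<a<b$, then $b<d$. By left-continuity there are $\epsilon>0$ and intervals $A_1,A_2\subset(0,d)$ of positive length, with $A_1$ to the left of $A_2$, such that $\inf_{A_2}\Delta\geq\sup_{A_1}\Delta+\epsilon$.

Consider the rule that removes $y_2$ when $y_1\in A_1$ and $y_2\in A_2$, and otherwise removes the newest packet. Its loss is at most $-\epsilon$ in the first case and zero in the second. The first case occurs whenever the preceding interval is longer than $d$ and its last two arrivals have ages in $A_1$ and $A_2$. At each slot this has probability at least
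\[
q=(1-F(d))\,\lambda^2e^{-\lambda d}\,|A_1|\,|A_2|>0.
\]
By~\eqref{eq:identity}, $\Phi_K(c_K)\geq\eta+q\epsilon$.
\end{proof}

\begin{rem}
If $r$ is convex, then so is $f$, and the function $\delta$ above is nonincreasing. Since $G_K$ has mass at most one, $\Delta$ is nonincreasing. Theorem~\ref{thm:opt} therefore contains the convex case of~\cite{zhao} for our model, and extends it to every finite buffer.
\end{rem}

\subsection{Exponential Service Times}
For the service distribution of~\cite{aoun}, the condition can be made explicit. With $p_K$ as in Remark~\ref{rem:exp}, define
\[
J_K(\tau)=\int_0^\tau e^{\mu u}\,G_K(du)=\mu\int_0^\tau e^{\mu u}p_K(u)\,du.
\]

\begin{thm}\label{thm:exp}
Let service be exponential with rate $\mu$, and let $2\leq K\leq\infty$.
\begin{enumerate}
\item[(i)] The equality $\gamma_K^*=\gamma_K(\theta_K)$ holds if and only if $J_K(d-\theta_K)\leq1$. In that case $\gamma_K^*=\lambda(e^{-\mu\theta_K}-e^{-\mu d})$.
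\item[(ii)] For given $d$, the equality holds for every $\lambda>0$ if and only if $\mu d\leq1$.
\item[(iii)] For given $\lambda$, the equality holds for every $d>0$ if and only if
\[
\rho\geq4\cos^2\frac{\pi}{K+2},
\]
where the right side is $4$ for $K=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $\tau=d-\theta_K>0$. Here $c_K=F(\theta_K)$, so $f$ is Lipschitz. It satisfies $-f'(a)=\mu e^{-\mu(d-a)}$ for $a<\tau$ and vanishes from $\tau$ on. Hence $\Delta$ is Lipschitz, vanishes from $\tau$ on, and satisfies
\[
-\Delta'(a)=\mu e^{-\mu(d-a)}\big(1-J_K(\tau-a)\big),\qquad0<a<\tau.
\]
Since $J_K$ is continuous and increasing, $\Delta$ is nonincreasing exactly when $J_K(\tau)\leq1$. As $F(d)<1$, both parts of Theorem~\ref{thm:opt} apply.

For the other two parts we need a bound on $\theta_K$. From~\eqref{eq:best} and $\gamma_K(\theta_K)\geq\gamma_K(d)=\lambda F(d)/(1+\rho)$, we get $c_K\leq\rho/(1+\rho)$. That is,
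\begin{equation}\label{eq:thetabound}
\mu\theta_K\leq\log(1+\rho).
\end{equation}

(ii) For $\mu u\leq1$, Eq.~\eqref{eq:pinf} gives
\[
e^{\mu u}p_K(u)\leq e^{-\lambda u}\sum_{k\geq0}\frac{(\lambda u)^k}{k!}\,\frac{(\mu u)^k}{(k+1)!}\leq1.
\]
So $\mu d\leq1$ implies $J_K(d-\theta_K)\leq1$. Conversely, $p_K(u)\geq e^{-(\lambda+\mu)u}$, and $\theta_K\to0$ as $\lambda\to0$ by~\eqref{eq:thetabound}. Hence $\liminf_{\lambda\to0}J_K(d-\theta_K)\geq\mu d$. If $\mu d>1$, optimality therefore fails for small $\lambda$.

(iii) By~\eqref{eq:thetabound}, $d-\theta_K\to\infty$ as $d\to\infty$. Optimality for all $d$ is thus equivalent to $\xi_K\leq1$, where $\xi_k=J_k(\infty)\in(0,\infty]$ and $\xi_0=0$.

A busy period counted by $G_k$ consists of some number $n\geq0$ of excursions above level~1, followed by a step down to zero. Each excursion has distribution $G_{k-1}$. Under the weight $e^{\mu u}$, a sojourn at level~1 that ends with an arrival has mass $\int_0^\infty\lambda e^{-\lambda u}du=1$. One that ends with a departure has mass $1/\rho$. Hence
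\[
\xi_k=\frac1\rho\sum_{n\geq0}\xi_{k-1}^{\,n},\qquad \xi_\infty=\lim_{k\to\infty}\xi_k,
\]
the limit following from monotone convergence.

If $\rho\geq4$, induction gives $\xi_k\leq1/2$ for all $k$. Otherwise write $\rho=4\cos^2\omega$ with $0<\omega<\pi/2$, and let $\ell$ be the largest integer with $(\ell+1)\omega<\pi$. Induction gives, for $k\leq\ell$,
\[
\xi_k=\frac{\sin k\omega}{2\cos\omega\,\sin(k+1)\omega},\qquad
1-\xi_k=\frac{\sin(k+2)\omega}{2\cos\omega\,\sin(k+1)\omega}.
\]
Thus $\xi_k<1$ for $k<\ell$. Also $\xi_\ell\geq1$, with equality exactly when $(\ell+2)\omega=\pi$. Consequently $\xi_k=\infty$ for $k>\ell$. It follows that $\xi_K\leq1$ if and only if $(K+2)\omega\leq\pi$, which is the stated condition.
\end{proof}

\section{Performance Analysis of the Buffer Size}\label{sec:buffer}

\subsection{Goodput Analysis}
Let $\pi_K$ be the long-run fraction of departures that leave an ordinary $M/G/1/(K+1)$ queue empty. In particular, $\pi_1=\E[e^{-\lambda B}]$ and $\pi_\infty=(1-\rho)^+$. The throughput of this queue is $\lambda/(\rho+\pi_K)$, since a departure is followed by an idle period with frequency $\pi_K$. The next theorem says that, under optimal control, a deadline never increases the relative value of additional buffer space.

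\begin{thm}\label{thm:buffer}
For $1\leq K<L\leq\infty$,
\begin{equation}\label{eq:buffer}
\frac{\gamma_K^*}{\gamma_L^*}\geq\frac{\rho+\pi_L}{\rho+\pi_K}.
\end{equation}
For every $\lambda$ and $F$, the left side converges to the right side as $d\to\infty$. In particular, the one-position threshold policy satisfies
\begin{equation}\label{eq:one}
\gamma_1(\theta_1)\geq\frac{\max(1,\rho)}{\rho+\E[e^{-\lambda B}]}\,\gamma_\infty^*.
\end{equation}
For exponential service, $\gamma_K^*\geq\frac{K+1}{K+2}\gamma_\infty^*$, and this constant is best possible.
\end{thm}

\begin{proof}
Put $g=\gamma_K^*$ and $g'=\gamma_L^*\geq g$. Put $c=r(0)-g/\lambda$ and $c'=r(0)-g'/\lambda\leq c$. Run clocked systems of sizes $K$ and $L$ on the same arrivals and slots, with payoff parameters $c$ and $c'$. Add $c$, respectively $c'$, to the payoff of every slot. In the small system a removal at age $a$ then pays $\max(r(a),c)$, and an empty slot pays $c$. The same holds with $c'$ in the large system.

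Let the large system follow an optimal rule for $n$ slots. Let the small system remove the same packet if it holds that packet, and otherwise its own oldest packet, if it has one. At all times the small system holds an initial segment of the large system's list, ordered from newest to oldest. Both arrivals and removals preserve this property. There are three kinds of slots.
\begin{itemize}
\item The small system is nonempty. It removes a packet at least as fresh as the large system does, so it earns at least as much.
\item Only the small system is empty. It earns at most $r(0)-c=g/\lambda$ less.
\item Both systems are empty. The small system earns $c-c'=(g'-g)/\lambda$ more.
\end{itemize}
Under every rule, the number of packets found by slot $k$ in the small system obeys
\[
Q_k=\min\{K,(Q_{k-1}-1)^++N_k\},
\]
where $N_k$ counts the arrivals in the preceding interval. This is the departure chain of the $M/G/1/(K+1)$ queue, and the same holds for $L$. The second and third kinds of slots therefore have limiting frequencies $\pi_K-\pi_L$ and $\pi_L$. Dividing by $n$ and letting $n\to\infty$ gives
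\[
c'+\Phi_L(c')\leq c+\Phi_K(c)+(\pi_K-\pi_L)\frac g\lambda-\pi_L\frac{g'-g}{\lambda}.
\]
By~\eqref{eq:fixed}, multiplication by $\lambda$ turns this into $\rho g'\leq\rho g+\pi_Kg-\pi_Lg'$, which is~\eqref{eq:buffer}. Eq.~\eqref{eq:one} follows from Theorem~\ref{thm:opt}(i).

For the limit, let $K$ be finite or infinite. We have $\Phi_K(c)\leq(1-\pi_K)g/\lambda$, so~\eqref{eq:fixed} gives $\gamma_K^*\leq\lambda F(d)/(\rho+\pi_K)$. If $K$ is finite, first-in first-out service without skipping has throughput $\lambda/(\rho+\pi_K)$ and an almost surely finite stationary sojourn time. Its goodput therefore tends to this throughput as $d\to\infty$. If $K=\infty$, the same argument applies after thinning the arrivals to any rate below $\min(\lambda,\mu)=\lambda/(\rho+\pi_\infty)$. In both cases $\gamma_K^*\to\lambda/(\rho+\pi_K)$.

For exponential service, $\pi_K=1/(1+\rho+\dots+\rho^K)$. With $L=\infty$ and $\sigma=\min(\rho,1/\rho)$, the right side of~\eqref{eq:buffer} equals
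\[
1-\frac{\sigma^{K+1}}{1+\sigma+\dots+\sigma^{K+1}}\geq\frac{K+1}{K+2},
\]
with equality at $\rho=1$.
\end{proof}

\subsection{Numerical Results}
Table~\ref{tab:values} lists the constants of Theorems~\ref{thm:exp} and~\ref{thm:buffer}. Its first column concerns the policy of~\cite{aoun}. With the best threshold, that policy is optimal for its buffer size, and no policy with unlimited storage exceeds its goodput by more than $50\%$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccc|}
\hline
$K$ & 1 & 2 & 3 & 4 & 10 & $\infty$\\
\hline
Critical load & none & 2 & 2.618 & 3 & 3.732 & 4\\
Infimum of $\gamma_K^*/\gamma_\infty^*$ & $2/3$ & $3/4$ & $4/5$ & $5/6$ & $11/12$ & 1\\
\hline
\end{tabular}
\caption{Exponential service. From the critical load on, the best threshold policy is optimal for every deadline. For $K=1$ it is optimal at every load.}
\label{tab:values}
\end{table}

For $K=1$ and exponential service, Eq.~\eqref{eq:root} becomes
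\[
e^{\mu\theta}=1+(\rho-1)\big(1-e^{-\mu(d-\theta)}\big)+\frac{1-e^{-(\lambda+\mu)(d-\theta)}}{1+\rho}.
\]
For $\lambda=\mu=d=1$, this gives $\theta_1\approx0.317$ and $\gamma_1^*\approx0.361$. For $\lambda=8$, $\mu=1$ and $d=0.2$, it gives $\theta_1\approx0.175$ and a gain of $24.2\%$, in agreement with Table~1 of~\cite{aoun}.

\section{Conclusions}\label{sec:concl}
We extended the skipping formula of~\cite{aoun} to general service times and to newest-first buffers of any size, and we identified the best threshold. For Poisson arrivals and a fixed deadline, the resulting goodput is the optimum over all non-anticipating policies when $K=1$ or when the function~\eqref{eq:Delta} is nonincreasing. For exponential service we found the exact region in which this policy is optimal. We also obtained sharp limits on the gain from additional buffer space and, for one position and concave service distributions, on the gain from skipping.

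Where the condition of Theorem~\ref{thm:opt} fails, Eq.~\eqref{eq:fixed} characterizes the optimal goodput and Theorem~\ref{thm:buffer} bounds it, but we do not have an explicit optimal policy. We have also not treated network coding. There a transmission can carry two packets, so Lemma~\ref{lem:reduction} does not apply as it stands.

\end{document}
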